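# The growth of the FB merit gradient for monotone and row sufficient symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fischer–Burmeister (FB) function of a symmetric cone is known to grow like the natural residual (NR). A convergence rate for the merit function method also requires a lower bound on the gradient of the FB merit function. We prove that, at any solution satisfying a row sufficiency condition, the local NR error bound is equivalent to the Polyak–Łojasiewicz inequality for this merit function, and to locally uniform linear convergence of the gradient method. The solution may be degenerate and nonisolated. The condition holds for monotone problems, for KKT systems of convex programs, and for those of nonconvex programs under the strong second-order condition. It cannot be dropped. For solvable monotone affine problems we obtain a global, dimension-free lower bound on the gradient, of order $(\text{residual})^5/(\text{distance to the solutions})^4$. If such a problem has normalized data and a global error bound with constant $\kappa$, then the gradient method, with backtracking from a fixed step, reduces the merit function by a factor $\varepsilon$ in $O(\kappa^8\log(1/\varepsilon))$ iterations. Monotone linear complementarity problems in five variables show that these exponents are optimal.

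**Keywords** Symmetric cone · FB merit function · Error bound · Polyak–Łojasiewicz inequality · Linear convergence

## 1 Introduction

Fix a Euclidean Jordan algebra $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ with cone of squares $\mathcal K$, and Euclidean spaces $\mathbb X,\mathbb Y$. For continuously differentiable $F,G:\mathbb X\to\mathbb V$ and $H:\mathbb X\to\mathbb Y$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta\in\mathbb X$ with

$$F(\zeta)\in\mathcal K,\quad G(\zeta)\in\mathcal K,\quad \langle F(\zeta),G(\zeta)\rangle=0,\quad H(\zeta)=0. \tag{1}$$

Its solution set is denoted by $\mathcal S$. The equation $H=0$ may be absent; it is included to cover the Karush–Kuhn–Tucker (KKT) systems of nonlinear, second-order cone and semidefinite programs.

The NR and FB complementarity functions are

$$\phi_{\rm NR}(x,y):=x-(x-y)_+,\qquad \phi_{\rm FB}(x,y):=x+y-(x^2+y^2)^{1/2},$$

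where $(\cdot)_+$ is the projection onto $\mathcal K$. With $\psi:=\frac12\|\phi_{\rm FB}\|^2$, they give the residual and the merit function

$$R(\zeta):=\big\|\big(\phi_{\rm NR}(F(\zeta),G(\zeta)),H(\zeta)\big)\big\|,\qquad \Psi(\zeta):=\psi(F(\zeta),G(\zeta))+\tfrac12\|H(\zeta)\|^2 .$$

The merit function method solves (1) by minimizing the $C^1$ function $\Psi$. Its basic form is the *gradient method*

$$\zeta^{k+1}=\zeta^k-\alpha_k\nabla\Psi(\zeta^k). \tag{2}$$

Here $\bar\alpha>0$ is fixed, and $\alpha_k$ is the largest of $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\ldots$ for which $\Psi(\zeta^{k+1})\le\Psi(\zeta^k)-\frac12\alpha_k\|\nabla\Psi(\zeta^k)\|^2$.

Bi, Pan and Chen [3] proved that $\phi_{\rm FB}$ and $\phi_{\rm NR}$ have the same growth on every symmetric cone. This extended a scalar inequality of Tseng [20] and answered a question in [21]. Their motivation was the convergence rate of the merit function method. By their theorem, the error bound

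$$\operatorname{dist}(\zeta,\mathcal S)\le\kappa R(\zeta) \tag{3}$$

amounts to quadratic growth of $\Psi$. A linear rate for (2), however, rests on the Polyak–Łojasiewicz inequality [15]

$$\|\nabla\Psi(\zeta)\|^2\ge\mu\Psi(\zeta). \tag{4}$$

Quadratic growth implies (4) for convex functions [4] and, locally, for $C^2$ functions [16]. In general $\Psi$ is neither, and (3) does not imply (4) (Example 3.1). The difficulty lies at nonisolated solutions that are *degenerate*, meaning that $F+G\notin\operatorname{int}\mathcal K$.

The linear rates that we know for first-order FB methods assume strong monotonicity, which forces a unique solution; see [5] for the orthant and [14] for second-order cones. For the D-gap function, Li, Meng and Yang [12] obtain (4) under a restricted form of strong monotonicity. For nonlinear semidefinite programs, the Gauss–Newton method of [1] converges superlinearly at degenerate solutions, under conditions that isolate the KKT pair. By contrast, projection and splitting methods for monotone problems converge linearly under an error bound alone [8,19].

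This paper brings the FB merit function method to the same level of generality, and also covers nonmonotone problems.

- Theorem 3.1 shows that (3), (4) and locally uniform linear convergence of (2) are equivalent at each *row sufficient* solution (Definition 3.1). Every solution of a monotone problem is row sufficient, and so is every KKT point satisfying the non-strict form of the strong second-order condition. No uniqueness, strict complementarity or constraint qualification is assumed.
- Theorem 3.2 shows that, for solvable monotone affine problems,
$$\|\nabla\Psi(\zeta)\|\ \ge\ \gamma\,\frac{R(\zeta)^5}{\operatorname{dist}(\zeta,\mathcal S)^4}\qquad\forall\zeta\notin\mathcal S .$$
The constant $\gamma>0$ depends only on the extreme singular values of $(F',G')$, and not on the cone.
- Theorem 3.3 shows that these exponents are optimal. Moreover, over monotone affine problems with normalized data that satisfy (3) globally, the worst-case iteration count of (2) is $\Theta(\kappa^8\log(1/\varepsilon))$. For linear least squares the corresponding power of $\kappa$ is 2.

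The main new tool is Proposition 3.1. It bounds the error in Euler's identity for $\psi$, recentered at an arbitrary complementary pair, in terms of $\langle\nabla_x\psi,\nabla_y\psi\rangle$. The bound does not involve the eigenvalues of that pair, so it remains uniform when the ranks change along $\mathcal S$.

## 2 Preliminaries

We collect here the facts on Euclidean Jordan algebras that the proofs need; the standard reference is [9].

The unit of $\mathbb A$ is $e$, and $a\succeq b$ means $a-b\in\mathcal K$. The space $\mathbb V$ is an orthogonal sum of simple ideals, and $a_\nu$ is the component of $a$ in the $\nu$th ideal. Product spaces carry the Euclidean product norm, and $\mathsf T$ denotes the adjoint.

For $a\in\mathbb V$, the operators $L_ah:=a\circ h$ and $P_a:=2L_a^2-L_{a^2}$ are self-adjoint, and $P_a\mathcal K\subseteq\mathcal K$ (by [9, Proposition III.2.2] and continuity). The cone $\mathcal K$ is self-dual, so $0\preceq a\preceq b$ implies $\|a\|\le\|b\|$. It also implies $a^{1/2}\preceq b^{1/2}$ [10, Proposition 8].

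A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. In that case $x\circ y=0$, and $x,y$ have a common Jordan frame [10, Proposition 6].

**Theorem 2.1** ([9, Theorems III.1.2 and IV.2.1]) *Each $a\in\mathbb V$ can be written as $a=\sum_i\lambda_ie_i$ with a Jordan frame $\{e_i\}$. The frame determines an orthogonal decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, and on $\mathbb V_{ij}$ the operators $L_a$ and $P_a$ are multiplication by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively.*

We write $h_{ij}=h_{ji}$ for the component of $h$ in $\mathbb V_{ij}$, and put $|a|:=\sum_i|\lambda_i|e_i$ and $\|a\|_\infty:=\max_i|\lambda_i|$. Since $\langle a^2,h^2\rangle=\langle L_{a^2}h,h\rangle$, Theorem 2.1 gives $\|a\circ h\|\le\|a\|_\infty\|h\|$ and

$$\|a\circ h\|^2\le\langle a^2,h^2\rangle\quad(a\in\mathbb V),\qquad \langle a^2,h^2\rangle\le2\|a\circ h\|^2\quad(a\in\mathcal K). \tag{5}$$

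For an idempotent $f$, let $\mathbb V(f,t)$ be the eigenspace of $L_f$ for $t\in\{0,\frac12,1\}$. The orthogonal projections onto $\mathbb V(f,1)$ and $\mathbb V(f,0)$ are $P_f$ and $P_{e-f}$. By the multiplication rules in [9, Proposition IV.1.1], these two spaces are subalgebras whose product is zero, and $L_a$ commutes with $L_f$ when $a$ lies in either of them.

We use two known results on the FB function.

**Theorem 2.2** ([3, Theorem 3.1], applied in each simple ideal) *For all $x,y\in\mathbb V$,*
$$(2-\sqrt2)\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\|\phi_{\rm NR}(x,y)\|.$$
*In particular, $\frac12R\le\sqrt{2\Psi}\le4R$.*

**Theorem 2.3** ([11,13]) *The function $\psi$ is continuously differentiable on $\mathbb V\times\mathbb V$.*

Finally, we call (1) *monotone at $\zeta$* if $\mathbb X=\mathbb V$, $H$ is absent, the map $d\mapsto(F'(\zeta)d,G'(\zeta)d)$ is injective, and $\langle F'(\zeta)d,G'(\zeta)d\rangle\ge0$ for all $d$. We call it *monotone* if this holds at every point. The usual example is $F(\zeta)=\zeta$ with a monotone mapping $G$.

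## 3 Main results

We begin with two inequalities in $\mathbb A$.

**Lemma 3.1** (a) *There is a constant $C$, depending only on $\mathbb A$, such that $\|L_aL_h-L_hL_a\|\le C\|a\circ h\|$ for all $a\in\mathcal K$ and $h\in\mathbb V$.*

(b) *If $b\in\mathbb V$ and $c\in\mathcal K$, then $\|P_bc\|^2\le2\langle b^2,(b\circ c)^2\rangle$.*

*Proof* (a) Let $a=\sum_i\lambda_ie_i$. Each $L_{h_{ii}}$ commutes with $L_a$. For $i<j$, the operator $L_{h_{ij}}$ commutes with $L_{e_i+e_j}$, and with $L_{e_l}$ for $l\ne i,j$. Hence
$$[L_a,L_h]=\sum_{i<j}(\lambda_i-\lambda_j)[L_{e_i},L_{h_{ij}}].$$
The claim follows from $|\lambda_i-\lambda_j|\,\|h_{ij}\|\le(\lambda_i+\lambda_j)\|h_{ij}\|\le2\|a\circ h\|$.

(b) Let $b=\sum_i\lambda_ie_i$. Let $S_+$ and $S_-$ be the sums of $\lambda_i^2\lambda_j^2\|c_{ij}\|^2$ over the pairs $i\le j$ with $\lambda_i\lambda_j>0$ and $\lambda_i\lambda_j<0$, respectively. Both $P_bc$ and $P_{|b|}c$ lie in $\mathcal K$, so $S_+-S_-=\langle P_bc,P_{|b|}c\rangle\ge0$. Therefore
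$$\|P_bc\|^2=S_++S_-\le2S_+\le2\sum_{i\le j}\frac{\lambda_i^2+\lambda_j^2}{2}\Big(\frac{\lambda_i+\lambda_j}{2}\Big)^2\|c_{ij}\|^2=2\langle b^2,(b\circ c)^2\rangle .\qquad\square$$

Call $(x,y)$ *regular* if $x^2+y^2\in\operatorname{int}\mathcal K$. The regular pairs form an open dense set, since they are the points where the polynomial $\det(x^2+y^2)$ is nonzero. On this set $\phi_{\rm FB}$ is smooth. For a regular pair we write

$$c:=(x^2+y^2)^{1/2},\quad \phi:=x+y-c,\quad u:=c-y=x-\phi,\quad v:=c-x=y-\phi,\quad z:=L_c^{-1}\phi. \tag{6}$$

The next lemma is essentially known: the gradient formula and the estimate of $\langle\nabla_x\psi,\nabla_y\psi\rangle$ go back to Tseng [21], and further versions appear in [6,11,13]. We prove it because we need constants independent of $\mathbb A$.

**Lemma 3.2** *Parts* (a)–(c) *hold at every regular pair.*

(a) *$0\preceq u,v\preceq2c$, $\ u\circ v=\frac12\phi^2$, and $\|z\|_\infty\le3$.*

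(b) *$\nabla\psi(x,y)=(v\circ z,\,u\circ z)$ and $\langle\nabla\psi(x,y),(x,y)\rangle=\|\phi\|^2$.*

(c) *For every $h\in\mathbb V$ we have $\|(v\circ h,u\circ h)\|\le2\sqrt2\,\|c\circ h\|$ and*
$$\langle v\circ h,u\circ h\rangle=\tfrac12\langle P_hu,v\rangle+\tfrac14\langle h^2,\phi^2\rangle, \tag{7}$$
*where both terms on the right are nonnegative.*

(d) *On all of $\mathbb V\times\mathbb V$, the maps $\phi_{\rm FB}$ and $\nabla\psi$ are Lipschitz with constants $2\sqrt2$ and $17$, and $\|\nabla\psi\|\le2\sqrt2\,\|\phi_{\rm FB}\|$.*

*Proof* (a) Monotonicity of the square root gives $c\succeq|x|\succeq\pm x$, and likewise $c\succeq\pm y$. This proves the first claim. Expanding $(x+y-\phi)^2=x^2+y^2$ proves the second.

Let $e_i$ belong to a Jordan frame of $z$, with eigenvalue $\lambda$. Then $\langle\phi,e_i\rangle=\langle c,z\circ e_i\rangle=\lambda\langle c,e_i\rangle$. Since $\phi=c-u-v$ lies between $-3c$ and $c$, we get $|\lambda|\le3$.

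(b) The derivative of $c$ in the direction $(h_1,h_2)$ is $c'=L_c^{-1}(x\circ h_1+y\circ h_2)$. Thus $\nabla_x\psi=\phi-x\circ z=v\circ z$, and similarly $\nabla_y\psi=u\circ z$. The second formula is Euler's identity, as $\psi$ is positively homogeneous of degree two.

(c) By (5),
$$\|x\circ h\|^2+\|y\circ h\|^2\le\langle c^2,h^2\rangle\le2\|c\circ h\|^2, \tag{8}$$
and the norm bound follows from the triangle inequality. Formula (7) follows from $L_h^2=\frac12(P_h+L_{h^2})$ and $u\circ v=\frac12\phi^2$. Each of its terms is an inner product of two elements of $\mathcal K$.

(d) Consider a regular pair and a unit direction $(h_1,h_2)$. Taking adjoints in (8) gives $\|c'\|\le\sqrt2$, so $\|\phi'\|\le2\sqrt2$. Differentiating $c^2=x^2+y^2$ twice gives $c\circ c''=h_1^2+h_2^2-(c')^2$. Consequently
$$|\psi''|=\big|\,\|\phi'\|^2-\langle z,h_1^2+h_2^2-(c')^2\rangle\big|\le8+3(1+2)=17 .$$
A segment joining two regular pairs contains only finitely many nonregular ones. Both Lipschitz bounds now follow by integration, continuity (Theorem 2.3) and density. The last bound follows from (b), (c) and continuity. □

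The following proposition is the key estimate of the paper.

**Proposition 3.1** *Let $(x,y)$ be regular and $(x^*,y^*)$ complementary. Put*
$$\Delta=(\Delta_x,\Delta_y):=(x-x^*,y-y^*),\qquad D:=\|\Delta\|,\qquad w:=v\circ x^*+u\circ y^* .$$

(a) *$\langle\nabla\psi(x,y),\Delta\rangle=\|\phi\|^2-\langle z,w\rangle$ and $w=\frac12\phi^2-(\Delta_x-\phi)\circ(\Delta_y-\phi)$.*

(b) *$0\le\langle e,w\rangle\le\sqrt2\,\|\phi\|D-\langle\Delta_x,\Delta_y\rangle$.*

(c) *Let $f$ be the sum of any subset of a Jordan frame of $c$. Put $b:=P_fz$ and $Q:=\langle v\circ b,u\circ b\rangle$. Then*
$$\langle b,w\rangle^2\le64\,D\sqrt Q\,\langle e,w\rangle . \tag{9}$$

*Proof* (a) The first identity follows from Lemma 3.2(b). Since $x^*\circ y^*=0$, we have $w=u\circ v-(u-x^*)\circ(v-y^*)$, which is the second identity.

(b) We have $\langle e,w\rangle=\langle v,x^*\rangle+\langle u,y^*\rangle\ge0$. By (a),
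$$\langle e,w\rangle=-\tfrac12\|\phi\|^2+\langle\phi,\Delta_x+\Delta_y\rangle-\langle\Delta_x,\Delta_y\rangle,$$
which gives the upper bound.

(c) Put $Y:=\langle P_bv,x^*\rangle+\langle P_bu,y^*\rangle$. The operator $P_{e+tb}=I+2tL_b+t^2P_b$ maps $\mathcal K$ into $\mathcal K$ for every real $t$. Hence
$$0\le\langle P_{e+tb}v,x^*\rangle+\langle P_{e+tb}u,y^*\rangle=\langle e,w\rangle+2t\langle b,w\rangle+t^2Y\qquad\forall t\in\mathbb R,$$
and so $\langle b,w\rangle^2\le Y\langle e,w\rangle$. It remains to prove $Y\le64D\sqrt Q$. We write
$$Y=2\langle P_bu,v\rangle-\big\langle(P_bv,P_bu),\,(u-x^*,v-y^*)\big\rangle. \tag{10}$$

The projection $P_f$ commutes with $L_c$, so $b\circ c=P_f\phi$. It also commutes with the positive semidefinite operator $L_{b^2}$, because $b^2\in\mathbb V(f,1)$. Lemma 3.1(b) and (7) therefore give
$$\|P_bc\|^2\le2\langle L_{b^2}P_f\phi,P_f\phi\rangle\le2\langle b^2,\phi^2\rangle\le8Q .$$
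As $0\preceq P_bu,P_bv\preceq2P_bc$, it follows that $\|(P_bv,P_bu)\|\le8\sqrt Q$.

By Lemma 3.2(d), $\|\phi\|\le2\sqrt2D$. Hence $\|(u-x^*,v-y^*)\|\le D+\sqrt2\|\phi\|\le5D$. By Lemma 3.2(c), we also have $\langle P_bu,v\rangle\le2Q$ and $Q\le4\|\phi\|^2\le36D^2$. Substituting in (10), we obtain
$$Y\le4Q+40D\sqrt Q\le64D\sqrt Q.\qquad\square$$

Monotonicity enters through a quantitative form of the classical fact that the adjoint of a maximal monotone linear relation is monotone.

**Lemma 3.3** *Let $A,B$ be linear operators on $\mathbb V$ with $\langle Ad,Bd\rangle\ge0$ and $\|(Ad,Bd)\|\ge\sigma\|d\|$ for all $d$, where $\sigma>0$. Then $A+B$ is invertible, and*
$$\sigma\langle p,q\rangle\le\|p+q\|\,\|A^{\mathsf T}p+B^{\mathsf T}q\|\qquad\forall p,q\in\mathbb V .$$

*Proof* The assumptions give $\|(A+B)d\|\ge\sigma\|d\|$, so $A+B$ is invertible. Take $d$ with $(A+B)d=p+q$, and write $Ad=q+h$ and $Bd=p-h$. Then
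$$\langle A^{\mathsf T}p+B^{\mathsf T}q,d\rangle=2\langle p,q\rangle+\langle h,p-q\rangle=\langle p,q\rangle+\langle Ad,Bd\rangle+\|h\|^2\ge\langle p,q\rangle .$$
Since $\|d\|\le\|p+q\|/\sigma$, the claim follows. □

We now formulate the condition on a solution $\bar\zeta\in\mathcal S$. Let $\bar F,\bar G,\bar H$ be the derivatives of $F,G,H$ at $\bar\zeta$. In a common Jordan frame, write
$$\bar x:=F(\bar\zeta)=\sum_i\bar x_ie_i,\qquad \bar y:=G(\bar\zeta)=\sum_i\bar y_ie_i .$$
Let $\bar f$ be the sum of those $e_i$ with $\bar x_i=\bar y_i=0$. Then $\Pi:=P_{\bar f}$ is the orthogonal projection onto $\ker L_{\bar x+\bar y}$. Define
$$\mathcal N:=\{(p,q)\in\mathbb V\times\mathbb V:\ \bar x\circ p=\bar y\circ q,\ \ \bar F^{\mathsf T}p+\bar G^{\mathsf T}q\in\operatorname{range}\bar H^{\mathsf T}\},$$
where the range is $\{0\}$ if $H$ is absent.

**Definition 3.1** The solution $\bar\zeta$ is *row sufficient* if, for every $(p,q)\in\mathcal N$,
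$$\langle\Pi p_\nu,\Pi q_\nu\rangle\ge0\ \text{ for all }\nu\quad\Longrightarrow\quad\langle\Pi p,\Pi q\rangle=0 .$$

For $\mathcal K=\mathbb R^n_+$, $F(\zeta)=\zeta$, $G(\zeta)=M\zeta$ and $\bar\zeta=0$, this is row sufficiency of the matrix $M$ in the sense of Cottle, Pang and Venkateswaran [7].

The equation $\bar x\circ p=\bar y\circ q$ says that $(\bar x_i+\bar x_j)p_{ij}=(\bar y_i+\bar y_j)q_{ij}$ for all $i,j$. Since $\bar x_i\bar y_i=0$, it implies
$$\langle p,q\rangle=\langle\Pi p,\Pi q\rangle+\Upsilon(q),\qquad \Upsilon(q):=\sum_{i:\,\bar x_i>0}\ \sum_{j:\,\bar y_j>0}\frac{\bar y_j}{\bar x_i}\|q_{ij}\|^2\ge0. \tag{11}$$
The same identity holds for each pair $(p_\nu,q_\nu)$.

**Proposition 3.2** *The solution $\bar\zeta$ is row sufficient in each of the following cases.*

(a) *$\bar x+\bar y\in\operatorname{int}\mathcal K$.*

(b) *Problem* (1) *is monotone at $\bar\zeta$.*

(c) *$\mathbb X=\mathbb V$, $H$ is absent, and $F,G$ have the jointly uniform Cartesian $P$-property used in* [3]*: for some $\beta>0$,*
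$$\max_\nu\langle F_\nu(\zeta)-F_\nu(\zeta'),G_\nu(\zeta)-G_\nu(\zeta')\rangle\ge\beta\|\zeta-\zeta'\|^2\qquad\forall\zeta,\zeta' .$$

(d) *Problem* (1) *is the KKT system of $\min\{g_0(\xi):g(\xi)\in\mathcal K,\ h(\xi)=0\}$ with $C^2$ data, that is,*
$$\zeta=(\xi,y,\eta),\quad F=g(\xi),\quad G=y,\quad H=(\nabla_\xi\mathcal L,h(\xi)),\quad \mathcal L:=g_0-\langle y,g\rangle-\langle\eta,h\rangle,$$
*and, with derivatives taken at $\bar\zeta$,*
$$\langle d,\nabla^2_{\xi\xi}\mathcal L\,d\rangle+\Upsilon(g'd)\ge0 \tag{12}$$
*for every $d$ such that $h'd=0$ and $(g'd)_{ij}=0$ whenever $\bar x_i=\bar x_j=0<\bar y_i+\bar y_j$.*

Condition (12) holds whenever $\nabla^2_{\xi\xi}\mathcal L$ is positive semidefinite, and hence for convex programs. For semidefinite programs it is the non-strict form, at the given multiplier, of Sun's strong second-order sufficient condition [18].

*Proof* In case (a), $\Pi=0$. In the other cases, let $(p,q)\in\mathcal N$ satisfy $\langle\Pi p_\nu,\Pi q_\nu\rangle\ge0$ for all $\nu$. It suffices to show that $\langle\Pi p,\Pi q\rangle\le0$.

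(b) Lemma 3.3 gives $\langle p,q\rangle\le0$, and (11) gives the claim.

(c) By (11), $\|p_\nu-q_\nu\|\le\|p_\nu+q_\nu\|$ for all $\nu$. Thus $p-q=C^{\mathsf T}(p+q)$ for some operator $C$ of norm at most one that preserves each ideal. With $T:=\bar F+\bar G+C(\bar F-\bar G)$ we get
$$T^{\mathsf T}(p+q)=2(\bar F^{\mathsf T}p+\bar G^{\mathsf T}q)=0.$$
For $d\ne0$, the $P$-property supplies an index $\nu$ with $\langle(\bar Fd)_\nu,(\bar Gd)_\nu\rangle>0$. Then $\|(\bar Fd+\bar Gd)_\nu\|>\|(\bar Fd-\bar Gd)_\nu\|$, so $Td\ne0$. Hence $T$ is invertible, and $p=q=0$.

(d) Membership in $\mathcal N$ gives vectors $d,d_1$ with
$$(g')^{\mathsf T}p+\nabla^2_{\xi\xi}\mathcal L\,d+(h')^{\mathsf T}d_1=0,\qquad q=g'd,\qquad h'd=0 .$$
Pairing the first equation with $d$ yields $\langle p,q\rangle=-\langle d,\nabla^2_{\xi\xi}\mathcal L\,d\rangle$. The equation $\bar x\circ p=\bar y\circ q$ shows that $d$ is admissible in (12). Now (11) and (12) give $\langle\Pi p,\Pi q\rangle\le0$. □

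**Proposition 3.3** *If $\bar\zeta$ is a row sufficient solution and* (3) *holds near $\bar\zeta$, then* (4) *holds near $\bar\zeta$ for some $\mu>0$.*

*Proof* Suppose not. Then there is a sequence $\zeta\to\bar\zeta$, whose index we suppress, along which
$$\rho:=\sqrt{2\Psi(\zeta)}>0,\qquad \rho\to0,\qquad \nabla\Psi(\zeta)=o(\rho).$$
Let $\zeta^*$ be a solution nearest to $\zeta$, and put $d:=\zeta-\zeta^*$ and $(x^*,y^*):=(F(\zeta^*),G(\zeta^*))$. By (3) and Theorem 2.2, $d=O(\rho)$. Choose a regular pair $(x,y)$ within distance $\rho^2$ of $(F(\zeta),G(\zeta))$. We use the notation of (6) and Proposition 3.1.

*Step 1: the error in Euler's identity is large.* Lemma 3.2 and continuity of the derivatives give
$$\bar F^{\mathsf T}(v\circ z)+\bar G^{\mathsf T}(u\circ z)+\bar H^{\mathsf T}H(\zeta)=o(\rho). \tag{13}$$
They also give
$$\Delta=(\bar Fd,\bar Gd)+o(\rho),\qquad H(\zeta)=\bar Hd+o(\rho),\qquad \|\phi\|^2+\|H(\zeta)\|^2=\rho^2+o(\rho^2).$$
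Pairing (13) with $d$ and applying Proposition 3.1(a), we find
$$\langle z,w\rangle=\rho^2+o(\rho^2),\qquad D=O(\rho),\qquad w=O(\rho^2). \tag{14}$$

*Step 2: it comes from the degenerate block.* We have $c\to\bar x+\bar y$, $u\to\bar x$ and $v\to\bar y$. Fix $t>0$ smaller than all positive eigenvalues of $\bar x+\bar y$. Let $f$ be the sum of the members of a Jordan frame of $c$ whose eigenvalues are less than $t$. Then $f\to\bar f$, by compactness of the set of frames and uniqueness of the spectral decomposition.

Put $b:=P_fz$. On the range of $I-P_f$, the eigenvalues of $L_c$ are at least $t/2$. Hence
$$z-b=L_c^{-1}(I-P_f)\phi=O(\rho).$$
By (14), $\langle b,w\rangle=\rho^2+o(\rho^2)$. Since $D\langle e,w\rangle=O(\rho^3)$, inequality (9) yields
$$\liminf\ \rho^{-2}\langle v\circ b,u\circ b\rangle>0. \tag{15}$$

*Step 3: passage to the limit.* Since $c\circ b=P_f\phi$, Lemma 3.2(c) gives $(v\circ b,u\circ b)=O(\rho)$. Along a subsequence, therefore,
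$$\rho^{-1}\big(v\circ b,\ u\circ b,\ z-b,\ H(\zeta)\big)\to(p^0,q^0,\hat z,\hat h).$$
By (15), and by (7) with $h=b_\nu$,
$$\langle p^0,q^0\rangle>0,\qquad \langle p^0_\nu,q^0_\nu\rangle\ge0\quad\text{for all }\nu. \tag{16}$$

The elements $b$ are bounded by Lemma 3.2(a). Lemma 3.1(a) and $u\circ v=\frac12\phi^2$ then give
$$u\circ(v\circ b)-v\circ(u\circ b)=[L_u,L_v]b=O(\rho^2).$$
Thus $\bar x\circ p^0=\bar y\circ q^0$.

Next, $b\in\mathbb V(f,1)$ implies $\langle u\circ b,h\rangle=\langle u,b\circ h\rangle=0$ for all $h\in\mathbb V(f,0)$. In the limit, $P_{e-\bar f}q^0=0$, so $\Upsilon(q^0_\nu)=0$. By (11),
$$\langle\Pi p^0_\nu,\Pi q^0_\nu\rangle=\langle p^0_\nu,q^0_\nu\rangle\quad\text{for all }\nu. \tag{17}$$

Finally, $\rho^{-1}(v\circ z,u\circ z)$ converges to
$$(p,q):=(p^0+\bar y\circ\hat z,\ q^0+\bar x\circ\hat z).$$
The operators $L_{\bar x}$ and $L_{\bar y}$ commute, so $\bar x\circ p=\bar y\circ q$. Together with (13), this gives $(p,q)\in\mathcal N$. Since $\Pi L_{\bar x}=\Pi L_{\bar y}=0$, we have $\Pi p=\Pi p^0$ and $\Pi q=\Pi q^0$. Now (16) and (17) contradict row sufficiency. □

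With these propositions in hand, we can characterize the linear convergence of the merit function method.

**Theorem 3.1** *Let $\bar\zeta$ be a row sufficient solution of* (1)*, for instance one covered by Proposition 3.2. The following statements are equivalent.*

(i) *The error bound* (3) *holds near $\bar\zeta$ for some $\kappa>0$.*

(ii) *Inequality* (4) *holds near $\bar\zeta$ for some $\mu>0$.*

(iii) *There are $C>0$ and $\theta\in(0,1)$ such that, for every $\zeta^0$ near $\bar\zeta$, the iterates* (2) *satisfy $\Psi(\zeta^k)\le C\theta^k\Psi(\zeta^0)$ for all $k$.*

*When they hold, the functions $\|\nabla\Psi\|$, $\sqrt\Psi$, $R$ and $\operatorname{dist}(\cdot,\mathcal S)$ are within constant factors of one another near $\bar\zeta$. Moreover, for every $\zeta^0$ near $\bar\zeta$, the values $\Psi(\zeta^k)$ decrease Q-linearly and the iterates converge R-linearly to a solution.*

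*Proof* Proposition 3.3 is (i)⇒(ii). The remaining implications follow the classical argument of [15].

Write $\Psi=\chi\circ\Theta$, where $\Theta:=(F,G,H)$ and $\chi(x,y,h):=\psi(x,y)+\frac12\|h\|^2$. By Lemma 3.2(d), $\nabla\chi$ is 17-Lipschitz and $\|\nabla\chi\|\le4\sqrt\chi$. Let $U$ be a ball about $\bar\zeta$, and let $\Lambda>0$ bound $\|\Theta'\|$ on $U$. Then
$$\|\nabla\Psi\|\le4\Lambda\sqrt\Psi\quad\text{on }U. \tag{18}$$

(ii)⇒(iii). Shrink $U$ so that (4) holds on it and any two values of $\Theta'$ on it differ by at most $\sqrt\mu/16$. If $\zeta$ and $\zeta^+=\zeta-\alpha\nabla\Psi(\zeta)$ lie in $U$, the quadratic upper bound for $\chi$ gives
$$\begin{aligned}\Psi(\zeta^+)&\le\Psi(\zeta)-\alpha\|\nabla\Psi(\zeta)\|^2+\tfrac{\alpha}{4}\sqrt{\mu\Psi(\zeta)}\,\|\nabla\Psi(\zeta)\|+\tfrac{17}{2}\Lambda^2\alpha^2\|\nabla\Psi(\zeta)\|^2\\&\le\Psi(\zeta)-\alpha\big(\tfrac34-\tfrac{17}{2}\Lambda^2\alpha\big)\|\nabla\Psi(\zeta)\|^2 .\end{aligned}$$
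As long as the iterates and trial points stay in $U$, we thus have $\alpha_k\ge\min\{\bar\alpha,1/(68\Lambda^2)\}$. By (4), $\Psi(\zeta^{k+1})\le\theta\Psi(\zeta^k)$ with a fixed $\theta\in(0,1)$.

By (18), each trial step at iteration $k$ has length at most $4\bar\alpha\Lambda\theta^{k/2}\sqrt{\Psi(\zeta^0)}$. The sum of these bounds tends to zero as $\zeta^0\to\bar\zeta$. By induction, all iterates and trial points stay in $U$ when $\zeta^0$ is close enough to $\bar\zeta$. This proves (iii) and the assertions on Q-linear and R-linear convergence.

(iii)⇒(i). The same summation of (18) shows that, for $\zeta^0$ near $\bar\zeta$, the iterates stay in $U$ and converge to a zero of $\Psi$ at distance $O(\sqrt{\Psi(\zeta^0)})$ from $\zeta^0$. Theorem 2.2 then gives (3).

The comparison of the four functions follows from (3), (4), (18), Theorem 2.2 and the local Lipschitz continuity of $R$. □

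**Corollary 3.1** *Suppose that* (1) *is monotone and that an error bound* (3) *holds near each solution. If a sequence generated by* (2)*, from any starting point, has a cluster point, then it converges R-linearly to a solution.*

*Proof* A cluster point $\bar\zeta$ of the gradient method with this line search is stationary [2, Proposition 1.2.1]. We recall why it is a solution. At regular pairs, (5) and (7) give
$$\|\phi\|^4=\langle c,z\circ\phi\rangle^2\le\|c\|^2\langle z^2,\phi^2\rangle\le4\|c\|^2\langle\nabla_x\psi,\nabla_y\psi\rangle .$$
The inequality between the outer terms extends to all pairs by continuity. At $(F(\bar\zeta),G(\bar\zeta))$ the last term is nonpositive by Lemma 3.3, so $\bar\zeta\in\mathcal S$. Now apply Proposition 3.2(b) and Theorem 3.1, starting from an iterate close to $\bar\zeta$. □

The local error bound is automatic for affine problems on the orthant [17]. For general cones, sufficient conditions are given in [3, Theorem 3.2] and [8]. The next example shows that row sufficiency cannot be removed from Theorem 3.1.

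*Example 3.1* Let $\mathcal K=\mathbb R^2_+$, $F(\zeta)=\zeta$ and $G(\zeta)=(t^2-\zeta_1,0)$, where $t:=\zeta_2-1$. Near $\bar\zeta=(0,1)$, the solutions are the points with $\zeta_1\in\{0,t^2\}$, and $R(\zeta)=|\min\{\zeta_1,t^2-\zeta_1\}|$. So (3) holds with $\kappa=1$. On the curve $\zeta_1=t^2/2$, however,
$$\Psi=\tfrac14\psi(1,1)\,t^4,\qquad \partial_1\Psi=0,\qquad \partial_2\Psi=O(t^3).$$
Hence (4) fails in every neighborhood of $\bar\zeta$.

For monotone affine problems, Proposition 3.1 gives a global and explicit estimate that needs no error bound.

**Theorem 3.2** *Suppose that* (1) *is monotone, $F$ and $G$ are affine, and $\mathcal S\ne\emptyset$. Let $0<\sigma\le\Lambda$ satisfy $\sigma\|d\|\le\|(F'd,G'd)\|\le\Lambda\|d\|$ for all $d$. Then*
$$\|\nabla\Psi(\zeta)\|\ \ge\ \frac{\sigma}{2^{19}\Lambda^4}\,\frac{(2\Psi(\zeta))^{5/2}}{\operatorname{dist}(\zeta,\mathcal S)^4}\ \ge\ \frac{\sigma}{2^{24}\Lambda^4}\,\frac{R(\zeta)^5}{\operatorname{dist}(\zeta,\mathcal S)^4}\qquad\forall\zeta\notin\mathcal S. \tag{19}$$
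*If, in addition,* (3) *holds on the level set $\{\Psi\le\Psi(\zeta^0)\}$, then the iterates* (2) *satisfy*
$$\Psi(\zeta^{k+1})\le\Big(1-\frac{\underline\alpha\,\sigma^2}{2^{46}(\Lambda\kappa)^8}\Big)\Psi(\zeta^k),\qquad \underline\alpha:=\min\Big\{\bar\alpha,\frac1{34\Lambda^2}\Big\}. \tag{20}$$

*Proof* The second inequality in (19) follows from Theorem 2.2. Since $2(x^2+y^2)\succeq(x+y)^2$, a pair is regular whenever $x+y$ is invertible. By Lemma 3.3, $F+G$ is an affine bijection. By density and continuity, we may therefore assume that $(x,y):=(F(\zeta),G(\zeta))$ is regular.

Let $\zeta^*$ be a nearest solution, and put $\rho:=\|\phi\|=\sqrt{2\Psi(\zeta)}$. Apply Proposition 3.1 with $(x^*,y^*)=(F(\zeta^*),G(\zeta^*))$ and $f=e$. We have
$$\sigma\|\zeta-\zeta^*\|\le D\le\Lambda\|\zeta-\zeta^*\|,\qquad \langle\nabla\Psi(\zeta),\zeta-\zeta^*\rangle=\rho^2-\langle z,w\rangle .$$

Suppose first that $\langle z,w\rangle\le\rho^2/2$. Using $\rho\le2\sqrt2D$, we get
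$$\|\nabla\Psi(\zeta)\|\ge\frac{\sigma\rho^2}{2D}\ge\frac{\sigma\rho^5}{2^6D^4}.$$

Suppose next that $\langle z,w\rangle>\rho^2/2$. Monotonicity gives $\langle\Delta_x,\Delta_y\rangle\ge0$, so $\langle e,w\rangle\le\sqrt2\rho D$ by Proposition 3.1(b). Then (9) yields $\rho^4/4\le64\sqrt2\,\rho D^2\sqrt Q$, that is,
$$Q=\langle\nabla_x\psi,\nabla_y\psi\rangle\ge\frac{\rho^6}{2^{17}D^4}.$$
On the other hand, $\|\nabla_x\psi+\nabla_y\psi\|\le4\rho$, so Lemma 3.3 gives $\sigma Q\le4\rho\|\nabla\Psi(\zeta)\|$. Hence $\|\nabla\Psi(\zeta)\|\ge2^{-19}\sigma\rho^5/D^4$. This proves (19) in both cases.

On the level set, (3) gives $\operatorname{dist}(\zeta,\mathcal S)\le2\kappa\rho$. So (19) implies
$$\|\nabla\Psi\|^2\ge2^{-45}\sigma^2(\Lambda\kappa)^{-8}\,\Psi .$$
As $\nabla\Psi$ is $17\Lambda^2$-Lipschitz, we have $\alpha_k\ge\underline\alpha$, and (20) follows. □

The numerical constants in Theorem 3.2 are crude. The exponents, however, cannot be improved, even for linear complementarity problems.

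**Theorem 3.3** *For every sufficiently small $\tau>0$ there is a $5\times5$ matrix $M$, with $\|M\|\le4$ and $M+M^{\mathsf T}$ positive semidefinite, such that the problem $\mathcal K=\mathbb R^5_+$, $F(\zeta)=\zeta$, $G(\zeta)=M\zeta$ has the following properties.*

(a) *The error bound* (3) *holds on all of $\mathbb R^5$ with $\kappa=25/\tau$.*

(b) *There is a point $\hat\zeta$ with $\nabla\Psi(\hat\zeta)=\lambda\hat\zeta$ such that, as $\tau\to0$,*
$$\lambda=\big(\tfrac14+o(1)\big)\tau^8,\qquad \|\nabla\Psi(\hat\zeta)\|=\Theta(\tau^5),\qquad R(\hat\zeta)=\Theta(\tau),\qquad \operatorname{dist}(\hat\zeta,\mathcal S)=\Theta(1).$$

(c) *If $\bar\alpha\lambda<1$ and $\zeta^0$ is any positive multiple of $\hat\zeta$, then the iterates* (2) *satisfy $\Psi(\zeta^k)=(1-\bar\alpha\lambda)^{2k}\Psi(\zeta^0)$ for all $k$.*

*Proof* Let $0<\tau\le\frac12$ and
$$M:=\begin{pmatrix}0&0&\tau&-\tau&0\\0&\tau&-\tau&\tau+2\tau^4&0\\-\tau&\tau&0&\tau^4&1\\ \tau&-\tau-2\tau^4&-\tau^4&0&-2\\0&0&-1&2&0\end{pmatrix}.$$
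This matrix is skew-symmetric apart from the entry $M_{22}>0$, and its Frobenius norm is less than 4.

In this proof we write $x$ for $\zeta$ and use the scalars
$$p:=x_3-x_4,\qquad s:=\tau^3x_4,\qquad \ell:=s-x_1+x_2 .$$
The components of $y:=Mx$ are then
$$y_1=\tau p,\quad y_2=\tau(2s-p+x_2),\quad y_3=\tau\ell+x_5,\quad y_4=-\tau\ell-2x_5-\tau^4(p+2x_2),\quad y_5=x_4-p .$$

(a) Every point $t(\tau^3,0,1,1,0)$ with $t\ge0$ is a solution. Fix $x$, and put $r:=R(x)$ and $\delta:=r/\tau\ge r$. Then $x_i,y_i\ge-r$ and $\min\{x_i,y_i\}\le r$ for all $i$. In particular, each of $p$, $s$, $x_2$ and $2s-p+x_2$ is at least $-\delta$. Moreover,
$$y_3+y_4+x_5=-\tau^4(p+2x_2)\le(\tau^3+2\tau^4)r\le r .$$
It follows that $|y_3|,|x_5|\le3r$, and hence $|\ell|\le6\delta$. One of two cases occurs.

- If $y_1\le r$, then $p\le\delta$. Since $x_2\le r$ or $y_2\le r$, we get $x_2\le4\delta$.
- If $x_1\le r$, then $s+x_2=\ell+x_1\le7\delta$. Hence $s,x_2\le8\delta$ and $p\le2s+x_2+\delta\le16\delta$.

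In both cases $|p|\le16\delta$, $|x_2|\le8\delta$ and $|x_1-s|\le14\delta$. Take $t:=\max\{x_4,0\}$. The components of $x-t(\tau^3,0,1,1,0)$ are then bounded in absolute value by $15\delta$, $8\delta$, $17\delta$, $\delta$ and $3\delta$. The norm of this vector is at most $25\delta$, which proves (a). The case $r=0$ shows that $\mathcal S$ is exactly the ray above.

(b) Consider the points
$$x=(\tau^2a,\ \tau^2b,\ \tau^{-3}+p,\ \tau^{-3},\ \tau m),$$
with $(m,a,b,p)$ in a fixed compact subset of $\mathbb R^3\times(0,2)$. All error terms below are uniform on this set. At these points,
$$y=\big(\tau p,\ \tau(2-p),\ \tau(1+m),\ -\tau(1+2m),\ \tau^{-3}-p\big)+O(\tau^3).$$
For scalars with $\eta>0$ and $\xi/\eta\to0$, we have
$$\phi_{\rm FB}(\xi,\eta)=\xi\big(1+O(\xi/\eta)\big),\qquad \partial_\xi\psi=\xi\big(1+O(\xi/\eta)\big),\qquad \partial_\eta\psi=\frac{\xi^3}{2\eta^2}\big(1+O(\xi/\eta)\big).$$
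Using the symmetry of $\psi$, we obtain the following partial derivatives at the pairs $(x_i,y_i)$. An entry displayed as $\tau^jA$ stands for $\tau^j(A+O(\tau))$.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\partial_x\psi$ | $\tau^2a$ | $\tau^2b$ | $O(\tau^9)$ | $O(\tau^9)$ | $\tau m$ |
| $\partial_y\psi$ | $\tau^4\dfrac{a^3}{2p^2}$ | $\tau^4\dfrac{b^3}{2(2-p)^2}$ | $\tau(1+m)$ | $-\tau(1+2m)$ | $O(\tau^9)$ |

Put $W:=(1+m)^2+(1+2m)^2+m^2$. Then $2\Psi(x)=\tau^2(W+O(\tau))$, and
$$\lambda:=\frac{2\Psi(x)}{\|x\|^2}=\tau^8\Big(\frac W2+O(\tau)\Big).$$
Let $E:=\nabla\Psi(x)-\lambda x=\nabla_x\psi+M^{\mathsf T}\nabla_y\psi-\lambda x$. The table gives
$$\begin{aligned}\tau^{-1}E_5&=3+6m+O(\tau),\\ \tau^{-2}E_1&=a-(2+3m)+O(\tau),\\ \tau^{-2}E_2&=b+(2+3m)+O(\tau),\\ \tau^{-5}E_3&=\frac{a^3}{2p^2}-\frac{b^3}{2(2-p)^2}+1+2m-\frac W2+O(\tau).\end{aligned} \tag{21}$$

Without the error terms, the first three expressions vanish at $m=-\frac12$, $a=\frac12$, $b=-\frac12$. There $W=\frac12$, and the fourth expression equals
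$$\tfrac1{16}\big(p^{-2}+(2-p)^{-2}-4\big).$$
This function is negative at $p=1$, positive at $p=\frac32$, and has positive derivative on $(1,2)$. So it has a simple zero $p_0\in(1,\frac32)$.

The limiting system in (21) is triangular in $(m,a,b,p)$, so its Jacobian at $(-\frac12,\frac12,-\frac12,p_0)$ is nonsingular. The left sides of (21) are continuous and converge uniformly to this system. By stability of the Brouwer degree, they have a common zero for all small $\tau$, and these zeros can be chosen to converge to $(-\frac12,\frac12,-\frac12,p_0)$. Let $\hat\zeta$ be the corresponding point $x$.

Euler's identity and the definition of $\lambda$ give $\langle E,x\rangle=0$. As $x_4\ne0$, we also have $E_4=0$. Thus $\nabla\Psi(\hat\zeta)=\lambda\hat\zeta$ with $\lambda=(\frac14+o(1))\tau^8$.

Since $\|\hat\zeta\|=\Theta(\tau^{-3})$, the gradient has norm $\Theta(\tau^5)$. Theorem 2.2 gives $R(\hat\zeta)=\Theta(\tau)$. The distance from $\hat\zeta$ to $\mathcal S$ is $O(1)$ by (a), and it is at least $p/\sqrt2$ because $x_3=x_4$ on $\mathcal S$.

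(c) By homogeneity, $\nabla\Psi(\zeta)=\lambda\zeta$ and $\|\nabla\Psi(\zeta)\|^2=2\lambda\Psi(\zeta)$ on the ray through $\hat\zeta$. The line search test for the step $\bar\alpha$ therefore reads $(1-\bar\alpha\lambda)^2\le1-\bar\alpha\lambda$, which holds. Hence $\zeta^k=(1-\bar\alpha\lambda)^k\zeta^0$, and (c) follows. □

Part (b) shows that $R^5/\operatorname{dist}^4$ in (19) cannot be replaced by $R^{1+t}/\operatorname{dist}^{t}$ for any $t<4$, with a constant depending only on $\sigma$ and $\Lambda$.

Finally, fix $\bar\alpha$, and consider the solvable monotone affine SCCPs with $\sigma\ge1$ and $\Lambda\le5$ that satisfy (3) globally. This class contains the problems of Theorem 3.3. For large $\kappa$ and $0<\varepsilon\le\frac12$, inequality (20) and Theorem 3.3(c) show that the worst-case number of iterations of (2) needed to reach $\Psi(\zeta^k)\le\varepsilon\Psi(\zeta^0)$ is
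$$\Theta\big(\kappa^8\log(1/\varepsilon)\big),$$
where the worst case is taken over all symmetric cones, problems in this class and starting points. The lower bound concerns the method (2); it makes no claim about accelerated or Newton-type methods.

## References

1. Bao, C., Ding, C., Feng, F., Li, J.: Stratification for nonlinear semidefinite programming. arXiv:2601.08362 (2026)
2. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)
3. Bi, S., Pan, S., Chen, J.-S.: The same growth of FB and NR symmetric cone complementarity functions. Optim. Lett. **6**, 153–162 (2012)
4. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507 (2017)
5. Chen, J.-S., Gao, H.-T., Pan, S.: An R-linearly convergent derivative-free algorithm for nonlinear complementarity problems based on the generalized Fischer–Burmeister merit function. J. Comput. Appl. Math. **232**, 455–471 (2009)
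6. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
7. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
8. Ding, L., Lu, H., Yang, J.: On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054 (2026)
9. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
10. Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. **393**, 203–232 (2004)
11. Kong, L., Tunçel, L., Xiu, N.: The Fischer–Burmeister complementarity function on Euclidean Jordan algebras. Pac. J. Optim. **6**, 423–440 (2010)
12. Li, M.H., Meng, K.W., Yang, X.Q.: Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. arXiv:2212.02759 (2022)
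13. Pan, S., Chen, J.-S.: A one-parametric class of merit functions for the symmetric cone complementarity problem. J. Math. Anal. Appl. **355**, 195–215 (2009)
14. Pan, S., Chen, J.-S.: A linearly convergent derivative-free descent method for the second-order cone complementarity problem. Optimization **59**, 1173–1197 (2010)
15. Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**, 864–878 (1963)
16. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)
17. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
18. Sun, D.: The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. Math. Oper. Res. **31**, 761–776 (2006)
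19. Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. **60**, 237–252 (1995)
20. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
21. Tseng, P.: Merit functions for semi-definite complementarity problems. Math. Program. **83**, 159–185 (1998)
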